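# HIGHER CRITICISM AND THE LIMITS OF CLASSIFYING ONE POPULATION AT A TIME

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The higher-criticism classifier of Delaigle and Hall scores a new vector against each of two training samples separately, and then compares the scores. We determine what this structure costs. In our setting the dimension $p$ diverges, both samples have fixed size $n$, and the two unknown mean vectors differ, by a common magnitude, in about $p^{1-\beta}$ components, where $\frac12<\beta<1$. For independent normal noise, no rule that compares two scores improves on the higher-criticism boundary. However, unrestricted rules need squared differences only $(2n+1)/(n+1)^2$ times as large. More generally, we find the exact classification boundary when the two scoring calculations may exchange $p^\kappa$ bits, in any number of rounds. If $\beta<\frac34$ the boundary does not move until $\kappa$ exceeds a positive value, which tends to 1 as $\beta\downarrow\frac12$. The boundary is attained by a thresholded form of higher criticism that uses no distribution approximation, and that remains valid for unknown, locally dependent noise with standard normal-type tails.

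KEYWORDS. Classification boundary, communication complexity, Hellinger distance, influence function, lower bound, nearest-neighbour method, sparsity, thresholding.

SHORT TITLE. Limits of higher criticism.

## 1 Introduction

Delaigle and Hall (2009) studied a classifier for a $p$-vector $Z$, based on two training samples whose sizes stay fixed as $p$ grows. One higher-criticism statistic measures the fit of $Z$ to the first sample, another measures its fit to the second, and the better fit wins. Their Theorem 3.3 relates the performance of this rule to the detection boundary of Ingster (1997) and Donoho and Jin (2004). That boundary is optimal for testing whether $Z$ fits a single sample. It is not a lower bound for classification, because the two vectors of residuals share the noise in $Z$, so that each can be used to reduce the noise in the other.

This raises two questions. Could a better statistic, used in the same way, recover the loss? If not, how much must the two calculations tell one another? We answer both, for normal noise, equal sample sizes and sparse differences of a common magnitude between unknown means.

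The answer to the first question is no, whatever the scores. This covers nearest-neighbour rules with any dissimilarity, and all rules that fit a density to each sample separately. For the second question we give an explicit exponent $\kappa^*$. Between the higher-criticism boundary and the unrestricted boundary, exchanging $p^\kappa$ bits permits consistent classification if $\kappa>\kappa^*$, and is no better than guessing if $\kappa<\kappa^*$. An optimal strategy is to exchange the components that exceed a threshold.

Boundaries for particular classifiers were obtained by Hall *et al.* (2008) and Chan and Hall (2009). Ingster *et al.* (2009) found the boundary for unrestricted classifiers when one population mean is known. For feature selection by higher criticism, see Donoho and Jin (2008) and Moryoussef and Kipnis (2026). The gain available from correlated noise was studied by Hall and Jin (2010). Our unrestricted boundary is an instance of that effect, and we regard it only as a benchmark. What is new, as far as we know, is the lower bound for all pairs of scores and the exact boundary for each $\kappa<1$.

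We count bits as in Yao (1979). The closest statistical results in that model are those of Hadar *et al.* (2019) and Sahasranand and Tyagi (2020) on correlations, and of Liu (2021) on estimating a joint density at a point. Their lower bounds rest on comparison with, or reduction to, independent data. Here the residuals are dependent even without a signal, and the evidence can lie where their joint density is polynomially smaller than the product of its marginals. We combine the conditioning and Hellinger arguments of Bar-Yossef *et al.* (2004) with a second-moment counterpart of the tensorisation used by Hadar *et al.* Related lower bounds for approximate counting problems were given by Woodruff and Zhang (2012) and Sawettamalya and Yu (2026).

Section 2 describes the model and the classifiers. Theorem 3.1 treats rules that compare two scores, Theorem 3.2 gives the lower bound for each $\kappa$, and Theorem 3.3 shows that it is attained under weaker assumptions on the noise. Section 4 states the inequality behind the lower bounds. Proofs are in section 5.

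## 2 Methodology

### 2.1 Model

We observe samples $\mathcal X=\{X_1,\ldots,X_n\}$ and $\mathcal Y=\{Y_1,\ldots,Y_n\}$ from populations $\Pi_X$ and $\Pi_Y$, and a further vector $Z$, where
$$X_i=\mu_X+e_i,\qquad Y_i=\mu_Y+e_{n+i},\qquad Z=\mu_Z+e_0 .$$
Here $\mu_Z$ equals $\mu_X$ or $\mu_Y$, the integer $n\ge1$ is fixed, and $e_0,\ldots,e_{2n}$ are independent and identically distributed $p$-vectors. *Normal noise* means that their distribution is $\mathrm N(0,I_p)$. Put
$$L=\sqrt{2\log p},\qquad \tau=1+\frac1n,\qquad \rho=\frac n{n+1},\qquad \gamma=\frac1{1-\rho^2}=\frac{(n+1)^2}{2n+1},$$
and define the residual vectors $U=(Z-\bar X)/\sqrt\tau$ and $V=(Z-\bar Y)/\sqrt\tau$. For normal noise, $U_j$ and $V_j$ have unit variance and correlation $\rho$.

Fix $\frac12<\beta<1$ and $0<w<1$. Let $\Theta$ be the set of pairs $(\mu_X,\mu_Y)$ for which each component of $\mu_Y-\mu_X$ equals $0$ or $\pm L\sqrt{\tau w}$, and the number of nonzero components lies between $\frac12p^{1-\beta}$ and $2p^{1-\beta}$. The standardised shift is therefore $\sqrt{2w\log p}$, as in Delaigle and Hall (2009). The vector $\mu_X$ is unrestricted.

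The *risk* of a classifier is the supremum over $\Theta$ of the sum of its two error probabilities. A sequence of classifiers is *consistent* if its risk tends to 0. It is *powerless* if its risk has limit inferior at least 1, which is the risk of tossing a coin.

### 2.2 Two-score rules and the cost of a classifier

A *two-score rule* assigns $Z$ to $\Pi_X$ if and only if
$$S_X(Z,\mathcal X)\ge S_Y(Z,\mathcal Y),$$
where $S_X$ and $S_Y$ are arbitrary real measurable functions. The higher-criticism classifier has this form, provided that each distribution approximation is either fixed or computed from the relevant sample.

More generally, suppose one site holds $(Z,\mathcal X)$ and another holds $(Z,\mathcal Y)$. They send bits to each other. Each bit is a measurable function of the sender's data and the earlier bits, and the earlier bits determine who sends next. Shared and private randomisation are allowed. A classifier has *cost* $B$ if its decision is determined by such an exchange of at most $B$ bits. Neither computation nor the number of rounds is restricted. In our lower bounds, classifiers may depend on $\beta$ and $w$.

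### 2.3 Paired higher criticism

Given $0\le\kappa\le1$, put $t=\sqrt{1-\kappa}$ and $c=\rho+\sqrt{1-\rho^2}>1$. For each multiple $y$ of $1/L$ in $[0,2]$, define
$$A_1(y)=\{(a,b):|b|>y\},\qquad A_2(y)=\{(a,b):|b|>t,\ |b|>c|a|,\ |b-\rho a|>y\}.$$
Round $U_j$ and $V_j$ to integers, towards zero, and truncate at $\pm p$, obtaining $\tilde U_j$ and $\tilde V_j$. Let $N_X(A)$ count the indices $j$ with $(\tilde U_j,\tilde V_j)/L\in A$, and let $N_Y(A)$ count those with $(\tilde V_j,\tilde U_j)/L\in A$. Put
$$\mathrm{hc}(A)=\frac{N_X(A)-N_Y(A)}{\{1+N_X(A)+N_Y(A)\}^{1/2}} .$$

Fix $\eta>0$. The class $\mathcal A$ contains all the sets $A_1(y)$. It also contains all the sets $A_2(y)$, provided that neither of the lists $\{j:|\tilde U_j|>tL\}$ and $\{j:|\tilde V_j|>tL\}$ has more than $p^{\kappa+\eta}$ entries. We assign $Z$ to $\Pi_X$ if and only if
$$\max_{A\in\mathcal A}\mathrm{hc}(A)+\min_{A\in\mathcal A}\mathrm{hc}(A)>0. \tag{2.1}$$

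Each count for $A_1(y)$ can be computed at one site. The counts for $A_2(y)$ involve only listed indices. Hence the cost is $O(p^{\kappa+\eta}\log p)$. The rule uses neither $\beta$ nor $w$.

No distribution approximation is needed, because components without a signal contribute equally to the expectations of the two counts. Calibration of one count by another appears in Chan and Hall (2009) and Ingster *et al.* (2009), and calibration by symmetry in Arias-Castro and Wang (2017).

## 3 Theoretical properties

### 3.1 Optimality of the higher-criticism boundary for two-score rules

Expressed as a value of $\beta$, the higher-criticism boundary is
$$\beta_{\rm hc}(w)=\min_{1\le\alpha\le2}\{\alpha^{-1}+(\alpha-1)w\}=\begin{cases}\frac12+w&\text{if } w\le\frac14,\\ 1-(1-\sqrt w)_+^2&\text{if } w>\frac14.\end{cases}$$

**Theorem 3.1.** *Assume normal noise. If $\beta>\beta_{\rm hc}(w)$ then every sequence of two-score rules is powerless. If $\beta<\beta_{\rm hc}(w)$ then some such sequence is consistent.*

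Thus no change to the statistic, its threshold or its calibration can enlarge the region in Theorem 3.3 of Delaigle and Hall (2009), as long as the two samples are scored separately.

### 3.2 The boundary for a given cost

Define
$$\beta_\kappa(w)=\min_{1\le\alpha\le2}\frac{1+\alpha(\alpha-1)\gamma w-(\sqrt{1-\kappa}-\alpha\sqrt w)_+^2}{\alpha},\qquad \beta^*(w,\kappa)=\max\{\beta_{\rm hc}(w),\beta_\kappa(w)\}. \tag{3.1}$$
Taking $\alpha=1$ gives $\beta_0(w)\le1-(1-\sqrt w)^2\le\beta_{\rm hc}(w)$. Therefore
$$\beta^*(w,0)=\beta_{\rm hc}(w),\qquad \beta^*(w,1)=\beta_{\rm hc}(\gamma w).$$

**Theorem 3.2.** *Assume normal noise, and let $0\le\kappa\le1$. If $\beta>\beta^*(w,\kappa)$ then every sequence of classifiers of cost $p^{\kappa+o(1)}$ is powerless. If $\beta>\beta_{\rm hc}(\gamma w)$ then every sequence of classifiers is powerless.*

### 3.3 Attaining the boundary without normality or independence

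The noise distribution may now be unknown, and may depend on $p$.

**Condition A**

(A1) For each fixed $x>0$, both $P(e_{0j}>xL)$ and $P(e_{0j}<-xL)$ equal $p^{-x^2+o(1)}$, uniformly in $j$.

(A2) The indices $1,\ldots,p$ can be divided into $p^{o(1)}$ groups, within each of which the variables $e_{0j}$ are independent.

**Theorem 3.3.** *Assume Condition A, and let $0\le\kappa\le1$ and $\eta>0$. If $\beta<\beta^*(w,\kappa)$ then the classifier (2.1), whose cost is $O(p^{\kappa+\eta}\log p)$, is consistent.*

Normal noise satisfies Condition A. Hence (3.1) is the exact boundary for normal noise, and also the worst-case boundary under Condition A.

*Remark 3.1: Studentised means.* For a self-normalised sum of $N$ independent, identically distributed, centred variables, the ratio of the tail probability at $x$ to the standard normal tail is $1+O\{(1+x)^3m_3N^{-1/2}\}$ for $0\le x\le N^{1/6}m_3^{-1/3}$, where $m_3$ is the standardised third absolute moment (Jing *et al.*, 2003). So (A1) holds for Studentised means when these moments are bounded and the smallest $N$ is of larger order than $(\log p)^3$. The parent distributions may vary with $j$.

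### 3.4 The number of bits needed to improve on higher criticism

**Corollary 3.4.** *Assume normal noise.*

*(a) Let $\beta_{\rm hc}(w)<\beta<\beta_{\rm hc}(\gamma w)$, and put*
$$\kappa^*=1-\Big[\min_{1\le\alpha\le2}\Big\{\alpha\sqrt w+\sqrt{1-\alpha\beta+\alpha(\alpha-1)\gamma w}\Big\}\Big]^2 .$$
*Then $0<\kappa^*<1$. Consistent classifiers of cost $p^\kappa$ exist if $\kappa>\kappa^*$, and all classifiers of that cost are powerless if $\kappa<\kappa^*$.*

*(b) Let $\beta<\frac34$. For every $w<\beta-\frac12$, all classifiers of cost $p^\kappa$ are powerless if*
$$0\le\kappa\le\max\Big\{\big(\sqrt{1-\beta}-\sqrt{\beta-\tfrac12}\big)^2,\ 1-\big(2+\sqrt{2\gamma-2}\big)^2\big(\beta-\tfrac12\big)\Big\}. \tag{3.2}$$

The right-hand side of (3.2) tends to 1 as $\beta\downarrow\frac12$. In that limit, any improvement of the boundary requires a number of bits whose exponent approaches that for exchanging all the data.

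For example, take $n=1$ and $\beta=0.6$. The boundary is $w=0.1$ for two-score rules and $w=0.075$ for unrestricted rules. The exponent $\kappa^*$ tends to about $0.207$ as $w\uparrow0.1$, equals $0.36$ at $w=0.09$, and tends to $0.7$ as $w\downarrow0.075$. For $n=10$, the sample size in the simulations of Delaigle and Hall, the two boundaries for $w$ differ by the factor $121/21$.

*Remark 3.2: Scope.* The lower bounds use the fact that $\mu_X$ is unknown. They also hold with $\mu_X=0$ for rules that, like higher criticism, are invariant under a common translation of the data, since the risk of such a rule does not depend on $\mu_X$. We do not treat unequal sample sizes, or points exactly on the boundary.

## 4 Further results

### 4.1 An inequality for influence functions

Let $P_0$ be the standard bivariate normal law with correlation $\rho\in(0,1)$, and let $\Phi$ be its marginal law. Suppose the pairs $(U_j,V_j)$, for $1\le j\le p$, are independent with a common law $P\ge\frac12P_0$. Let $M$ take at most $2^B$ values $\pi$, with
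$$\Pr(M=\pi\mid U,V)=f_\pi(U)\,g_\pi(V) \tag{4.1}$$
for all $(U,V)$, where $f_\pi$ and $g_\pi$ take values in $[0,1]$. The record of an exchange of $B$ bits between sites holding $U$ and $V$ has this property, once any shared randomisation is fixed: one collects the probabilities of each site's bits into one factor.

For $T=T(M)\in[0,1]$, define the influence function
$$\phi(z)=\sum_{j=1}^p\big[E\{T\mid (U_j,V_j)=z\}-E(T)\big],\qquad z\in\mathbb R^2 .$$
The variances of the summands under $P$ add to at most $\operatorname{var}(T)\le\frac14$. Hence
$$|\phi|\le p,\qquad \int\phi^2\,dP_0\le p. \tag{4.2}$$
These two bounds do not use (4.1).

If $T$ is computed at a single site then $\phi$ depends on only one argument. The next theorem says that $\phi$ is nearly additive whenever $B$ is small. A *rectangle* $R=(u_+,u_-,v_+,v_-)$ has corners $(u_\pm,v_\pm)$, and we write
$$\Delta\phi(R)=\phi(u_+,v_+)-\phi(u_+,v_-)-\phi(u_-,v_+)+\phi(u_-,v_-).$$

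**Theorem 4.1.** *There is a function $H\ge0$ on $\mathbb R$, with $\int H\,d\Phi\le CB/(1-\rho)$ for an absolute constant $C$, that has the following properties. Write $H(R)=H(u_+)+H(u_-)+H(v_+)+H(v_-)$.*

*(a) For every rectangle, $|\Delta\phi(R)|\le H(R)$.*

*(b) If $R$ is random, $\lambda>0$, and the law of each corner of $R$ is at most $P_0/(4\lambda)$, then $\{E\,\Delta\phi(R)\}^2\le8\lambda^{-1}E\,H(R)$.*

### 4.2 Consequence for signal detection

Let $G$ be the translate of $P_0$ by $(0,L\sqrt w)$. Write $E_\theta$ for expectation when the pairs have law $P_\theta=(1-\theta)P_0+\theta G$, and put $\epsilon=p^{-\beta}$.

**Theorem 4.2.** *Let $0\le\kappa\le1$, $\beta>\beta^*(w,\kappa)$ and $B\le p^{\kappa+o(1)}$. Then $E_\epsilon(T)-E_0(T)\to0$, uniformly over the variables $T$ of section 4.1. If $\kappa=1$, this holds uniformly over all $[0,1]$-valued functions $T$ of $(U,V)$.*

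## 5 Technical arguments

Throughout, $s=\sqrt w$, $t=\sqrt{1-\kappa}$ and
$$Q(a,b)=\gamma(a^2-2\rho ab+b^2)=a^2+\gamma(b-\rho a)^2=b^2+\gamma(a-\rho b)^2.$$
For $1\le\alpha\le2$, completing the square gives
$$F_\alpha(a,b)\equiv\alpha\beta+\alpha Q(a,b-s)-(\alpha-1)Q(a,b)=\alpha\beta-\alpha(\alpha-1)\gamma w+Q(a,b-\alpha s). \tag{5.1}$$
Note that $F_\alpha$ is a convex combination of $F_1$ and $F_2=2F_1-Q$.

### 5.1 Proof of Theorem 4.1

*Step 1: A distance on the plane.* Generate each pair, independently, together with a label $\Omega_j$, using the decomposition $P=\frac18P_0+\frac18P_0+(P-\frac14P_0)$. The label records which term was chosen. It also records $V_j$ in the first case, $U_j$ in the second, and both in the third. Given the labels, $U$ and $V$ are independent.

Let $\Omega_{-j}$ denote the labels other than the $j$th. By (4.1),
$$\Pr\{M=\pi\mid\Omega_{-j},(U_j,V_j)=(u,v)\}=f_{j\pi}(u)\,g_{j\pi}(v), \tag{5.2}$$
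where the factors depend on $\Omega_{-j}$. Let $\psi_j(u,v)$ be the unit vector, indexed by $\pi$, of square roots of these probabilities. Define a pseudo-metric by
$$d(z,z')^2=\sum_jE\|\psi_j(z)-\psi_j(z')\|^2 .$$

The pairs are independent given $\Omega=(\Omega_1,\ldots,\Omega_p)$, so the mutual informations satisfy
$$\sum_jI\{M;(U_j,V_j)\mid\Omega\}\le I\{M;(U,V)\mid\Omega\}\le B\log2.$$
Kullback–Leibler divergence is at least the squared Euclidean distance between root probability vectors. Hence the $j$th term is at least the expected conditional variance of $\psi_j(U_j,V_j)$ given $\Omega$, the variances of the coordinates being added. Retaining the first two types of label, we get
$$\frac18\sum_jE\{\operatorname{var}_0(\psi_j\mid V_j)+\operatorname{var}_0(\psi_j\mid U_j)\}\le B\log2. \tag{5.3}$$
Here $(U_j,V_j)$ has law $P_0$, and $\Omega_{-j}$ is held fixed in each variance.

Under $P_0$, any function of the first coordinate has correlation at most $\rho$ with any function of the second (Gebelein, 1941). So if $h$ has mean zero, and $h_1,h_2$ are its conditional expectations given the respective coordinates, then in $L^2(P_0)$,
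$$\|h_1\|^2+\|h_2\|^2=\langle h,h_1+h_2\rangle\le\|h\|\,\{(1+\rho)(\|h_1\|^2+\|h_2\|^2)\}^{1/2}.$$
The two expected conditional variances of $h$ therefore add to at least $(1-\rho)\|h\|^2$. By (5.3), $\iint d^2\,dP_0\,dP_0\le12B/(1-\rho)$. Choose $z^*$ such that $D(z)=d(z,z^*)$ satisfies
$$\int D^2\,dP_0\le12B/(1-\rho). \tag{5.4}$$

*Step 2: Construction of $H$.* For a rectangle, abbreviate $f_{j\pi}(u_\pm)$ and $g_{j\pi}(v_\pm)$ to $f_\pm$ and $g_\pm$. We have
$$\sum_\pi\sqrt{f_+f_-}\,(g_++g_-)\ge2\sum_\pi\sqrt{f_+f_-g_+g_-}.$$
In terms of the unit vectors $\psi_j$, this says that the squared lengths of two opposite sides add to at most twice the squared length of either diagonal. (This is the Pythagorean lemma of Bar-Yossef *et al.*, 2004.) Thus, for all $u,u',v,v'$,
$$D(u,v)\le D(u',v)+d\{(u,v),(u',v)\}\le D(u',v)+\sqrt2\,\{D(u,v')+D(u',v)\},$$
and so $D(u,v)^2\le8D(u,v')^2+8D(u',v)^2$.

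Average $v'$ over the $P_0$-conditional law given $u$, and $u'$ over that given $v$. We obtain, at every point of the plane,
$$D(u,v)^2\le H_1(u)+H_2(v),\qquad\text{where } \int H_i\,d\Phi=8\int D^2\,dP_0 .$$
Put $H=8(H_1+H_2)$, which has the required integral by (5.4). Let $\sigma(R)$ be the sum of the squared $d$-lengths of the four sides of $R$:
$$\sigma(R)=\sum_jE\sum_\pi\big\{(\sqrt{f_+}-\sqrt{f_-})^2(g_++g_-)+(\sqrt{g_+}-\sqrt{g_-})^2(f_++f_-)\big\}. \tag{5.5}$$
This is at most four times the sum of $D^2$ over the corners, so $\sigma(R)\le H(R)$.

*Step 3: Part (a).* By (5.2), $|\Delta\phi(R)|\le\sum_jE\sum_\pi|f_+-f_-|\,|g_+-g_-|$. Each summand is the product of $|\sqrt{f_+}-\sqrt{f_-}|(\sqrt{g_+}+\sqrt{g_-})$ and $|\sqrt{g_+}-\sqrt{g_-}|(\sqrt{f_+}+\sqrt{f_-})$. By the arithmetic–geometric mean inequality, it is at most the summand in (5.5). This proves (a).

*Step 4: Part (b).* Let $\Lambda$ be the law of a uniformly chosen corner of $R$. Since $\lambda\Lambda\le\frac14P_0\le P-\frac14P_0$, we may split $\lambda\Lambda$ off from the third term in Step 1. Thus each index is *special* with probability $\lambda$. For a special index we draw a copy $R_j$ of $R$ and independent uniform signs $\xi_j,\zeta_j$, and take $(U_j,V_j)$ to be the corner $(u_{\xi_j},v_{\zeta_j})$ of $R_j$.

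Let $J$ be the set of special indices, and put $S=\sum_{j\in J}\xi_j\zeta_j$. Then
$$E(TS)=\tfrac14\lambda\,E\,\Delta\phi(R),\qquad E(S^2)=E|J|. \tag{5.6}$$
Write $E^*$ for expectation conditional on $M$, $J$, the rectangles $R_j$, and the labels of the indices outside $J$. By (4.1), the vectors $\xi$ and $\zeta$ are independent under this conditioning. For $j\in J$, put
$$\xi_j'=\xi_j-E^*(\xi_j\mid\xi_i,\ i<j),\qquad \zeta_j'=\zeta_j-E^*(\zeta_j\mid\zeta_i,\ i>j),$$
and write $E^*(\xi_j'^2)=1-x_j$ and $E^*(\zeta_j'^2)=1-y_j$.

The products $\xi'_j\zeta'_j$ are centred and orthogonal under $E^*$. Moreover,
$$E^*(\xi_i\zeta_i\,\xi_j'\zeta_j')=E^*(\xi_i\xi_j')\,E^*(\zeta_i\zeta_j').$$
The first factor vanishes for $i<j$, and the second for $i>j$. So the inner product of $S$ with $\xi_j'\zeta_j'$ is $(1-x_j)(1-y_j)$, which is also the squared norm of $\xi_j'\zeta_j'$. Bessel's inequality gives
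$$\operatorname{var}^*(S)\ge\sum_{j\in J}(1-x_j)(1-y_j)\ge|J|-\sum_{j\in J}(x_j+y_j).$$
As $T$ is a function of $M$, it follows from (5.6) that
$$\{E(TS)\}^2\le E\{(E^*S)^2\}\le E\sum_{j\in J}(x_j+y_j). \tag{5.7}$$

Now $x_j$ is the mean square of a conditional expectation of $\xi_j$. By Jensen's inequality, this can only increase if we condition on all the signs at the other special indices. Those signs complete the labels $\Omega_{-j}$. Given all the conditioning variables except $M$, the triple $(M,\xi_j,\zeta_j)$ then has probabilities $\frac14f_\pm g_\pm$, by (5.2). The resulting mean square is
$$\sum_\pi\frac{(g_++g_-)(f_+-f_-)^2}{4(f_++f_-)}\le\frac12\sum_\pi(\sqrt{f_+}-\sqrt{f_-})^2(g_++g_-).$$
The same argument applies to $y_j$. Since $\Omega_{-j}$ is independent of everything drawn at index $j$, the right-hand side of (5.7) is at most $\frac12\lambda E\,\sigma(R)\le\frac12\lambda E\,H(R)$. With (5.6), this proves (b). ∎

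### 5.2 Proof of Theorem 4.2

For $0\le\theta\le\epsilon$ and large $p$ we have $P_\theta\ge\frac12P_0$. If $\phi$ is the influence function under $P_\theta$, then
$$\frac d{d\theta}E_\theta(T)=\int\phi\,dG-\int\phi\,dP_0 .$$
By (4.2), $\epsilon|\int\phi\,dP_0|\le p^{1/2-\beta}\to0$. It suffices to show that $\epsilon\int\phi\,dG\to0$, uniformly in $\theta$ and $T$.

*Step 1: Localisation.* Tile the plane by unit squares, and retain the $O(L^2)$ squares whose lower left corner is $Lz$ with $z\in[-3,3]^2$. The other squares have total $G$-measure at most $p^{-4+o(1)}$, and can be ignored since $|\phi|\le p$. All $o(1)$ terms below are uniform over retained squares, $\theta$ and $T$.

Fix a retained square, with $z=(a,b)$, and put $r=\max(a^2,b^2)\le Q(z)$. The normal densities involved vary by factors $e^{O(L)}=p^{o(1)}$ over unit distances in this range. So the square has $\epsilon G$-measure $p^{-F_1(z)+o(1)}$.

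Let $Lz+\vartheta$ have the law $G$ conditioned on the square, and put $\bar\phi(z')=E\,\phi(Lz'+\vartheta)$. For $z'=(a',b')\in[-3,3]^2$, the law of $Lz'+\vartheta$ is at most $p^{Q(z')+o(1)}P_0$. Its marginals are at most $p^{a'^2+o(1)}\Phi$ and $p^{b'^2+o(1)}\Phi$. With $\chi(x,y)=\min\{x,\frac12(x+y)\}$, which is nondecreasing in each argument, (4.2) gives
$$|\bar\phi(z')|\le p^{\chi\{1,Q(z')\}+o(1)}. \tag{5.8}$$

*Step 2: A chain of rectangles.* Put $z_0=z$ and, if $z_i=(a_i,b_i)$, put $z_{i+1}=(\rho b_i,\rho a_i)$. The rectangle with opposite corners $z_i$ and $z_{i+1}$ has as its other corners $(a_i,\rho a_i)$ and $(\rho b_i,b_i)$. We have
$$Q(a_i,\rho a_i)=a_i^2\le r,\qquad Q(\rho b_i,b_i)=b_i^2\le r,\qquad Q(z_{i+1})=\rho^2Q(z_i).$$
Scale this rectangle by $L$ and translate it by $\vartheta$, obtaining a random rectangle $R$. Then $E\,H(R)\le p^{\kappa+r+o(1)}$, and Theorem 4.1(b) applies with $\lambda=p^{-Q(z)-o(1)}$. The two parts of that theorem give
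$$|\bar\phi(z_i)-\bar\phi(a_i,\rho a_i)-\bar\phi(\rho b_i,b_i)+\bar\phi(z_{i+1})|\le p^{\chi\{\kappa+r,Q(z)\}+o(1)}.$$

Since $Q(z)\le2r/(1-\rho)$, we reach a point with $Q(z_i)\le r$ after a number of steps that depends only on $\rho$. Apply (5.8) to this point and to all the side corners, and compare the result with (5.8) at $z$ itself. Writing $\ell=\min(1,\kappa+r)$, we obtain
$$|\bar\phi(z)|\le p^{\chi(1,r)+o(1)}+p^{\chi\{\ell,Q(z)\}+o(1)}. \tag{5.9}$$
When $\kappa=1$ we have $\ell=1$, and (5.9) follows from (5.8) alone, without (4.1).

The square contributes $p^{-F_1(z)+o(1)}\bar\phi(z)$ to $\epsilon\int\phi\,dG$. It remains to show that $F_1(z)$ exceeds both exponents in (5.9) by a positive constant.

*Step 3: The first exponent.* If $r=a^2$ then $F_1\ge\beta+a^2$, so $\chi(1,r)-F_1\le\frac12-\beta$. If $r=b^2$ then, for every $\alpha\in[1,2]$,
$$\chi(1,r)-F_1\le\frac{1+(\alpha-1)b^2}\alpha-(b-s)^2-\beta\le\frac1\alpha+(\alpha-1)w-\beta .$$
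In both cases, $\chi(1,r)-F_1\le\beta_{\rm hc}(w)-\beta<0$.

*Step 4: The second exponent.* As $\beta>\beta_\kappa(w)$, there is an $\alpha\in[1,2]$ with
$$\eta_0\equiv\alpha\beta-\alpha(\alpha-1)\gamma w+(t-\alpha s)_+^2-1>0 .$$
Also $Q(a,b-\alpha s)\ge\max\{a^2,(b-\alpha s)^2\}\ge(\sqrt r-\alpha s)_+^2$. By (5.1),
$$F_\alpha\ge1+\eta_0+(\sqrt r-\alpha s)_+^2-(t-\alpha s)_+^2 .$$
If $\sqrt r\ge t$, this is at least $1+\eta_0$. If $\sqrt r<t$, it is at least $1+\eta_0+r-t^2=\kappa+r+\eta_0$, because $x^2-(x-\alpha s)_+^2$ is nondecreasing for $x\ge0$. Hence $\max(F_1,F_2)\ge\ell+\eta_0$, and
$$\chi\{\ell,Q(z)\}-F_1=\min\{\ell-F_1,\tfrac12(\ell-F_2)\}\le-\tfrac12\eta_0 .$$
Adding over the $O(\log p)$ squares completes the proof. ∎

### 5.3 Proofs of the lower bounds in Theorems 3.1 and 3.2

Let the components of $\mu_Y-\mu_X$ be independent, equal to $L\sqrt{\tau w}$ with probability $\epsilon$, and zero otherwise. Independently, let $\mu_X$ be $\mathrm N(0,v_pI_p)$. This prior gives $\Theta$ probability tending to 1, so it suffices to bound the sum of the prior-averaged error probabilities.

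The data are equivalent to $Z$, $U$, $V$ and the two arrays $(X_i-\bar X)$ and $(Y_i-\bar Y)$. Of these, only $Z$ involves $\mu_X$. By taking $v_p$ large enough we may assume, with total variation error $o(1)$ under either population, that $Z$ is $\mathrm N(0,v_pI_p)$ and independent of the rest. The two arrays are independent of each other and of $(U,V)$, and their laws involve no parameters. Thus $Z$ acts as shared randomisation, and the arrays act as private randomisation.

Fix the shared randomisation. A classifier of cost $B$ then satisfies (4.1). If $Z$ is from $\Pi_X$ then the pairs $(-U_j,-V_j)$ are independent with law $P_\epsilon$. If $Z$ is from $\Pi_Y$, the same is true of the pairs $(V_j,U_j)$. Both transformations preserve $P_0$ and the form (4.1).

By Theorem 4.2, the probability of choosing $\Pi_X$ differs by $o(1)$, under either population, from its value under $P_0$. This is uniform in the shared randomisation, so the two error probabilities add to $1+o(1)$. For unrestricted classifiers we use the last assertion of Theorem 4.2 instead. This proves Theorem 3.2.

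Now consider a two-score rule, again with $Z$ fixed, and let $k=\lceil\log p\rceil$. Using quantiles of the two scores under $P_0$, choose at most $2k$ cut points so that each complementary open interval has probability at most $1/k$ for each score. Each site reports the cut point or open interval that contains its score. This costs $O(\log k)$ bits. It determines the decision except on the event $\mathcal E$ that both sites report the same open interval.

Gaussian hypercontractivity (Nelson, 1973) implies that, for functions $f$ and $g$ with values in $[0,1]$,
$$E_0\{f(U)g(V)\}\le\{E_0f(U)\,E_0g(V)\}^{1/(1+\rho)}.$$
Apply this to the conditional probabilities, given $U$ and $V$ respectively, that the two scores lie in a given interval. It shows that, under $P_0$, the event $\mathcal E$ has probability at most $(2k+1)k^{-2/(1+\rho)}\to0$.

The indicator $T$ of choosing $\Pi_X$ lies between $T\,I(\mathcal E^c)$ and $T\,I(\mathcal E^c)+I(\mathcal E)$, both of which are functions of the reports. Apply Theorem 4.2 to each, with $\kappa=0$. Since $\beta^*(w,0)=\beta_{\rm hc}(w)$, the first assertion of Theorem 3.1 follows as before. The second is proved in Step 4 below. ∎

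### 5.4 Proof of Theorem 3.3

By symmetry it suffices to show that, when $Z$ is from $\Pi_X$, the strict inequality (2.1) holds with probability tending to 1. All estimates are uniform over $\Theta$.

*Step 1: Reduction to expectations.* Let $m_X$ and $m_Y$ be the expectations of $N_X(A)$ and $N_Y(A)$. Put $m=m_X+m_Y$ and $\overline{\mathrm{hc}}(A)=(m_X-m_Y)/\sqrt{1+m}$.

By (A2), each count has variance at most $p^{o(1)}$ times its mean. There are $O(L)$ sets. Chebyshev's inequality therefore provides $k_p=p^{o(1)}$, with $k_p\ge1$, such that with probability tending to 1 every count is within $k_p\sqrt m$ of its mean. On that event, $1+N_X+N_Y$ and $1+m$ differ by at most a factor $O(k_p^2)$. So, simultaneously for all sets,
$$\mathrm{hc}(A)=p^{o(1)}\{\overline{\mathrm{hc}}(A)+O(k_p)\}.$$
It suffices to prove that $\overline{\mathrm{hc}}(A)\ge-1$ for every set, and that $\overline{\mathrm{hc}}(A)$ exceeds a positive power of $p$ for one set that belongs to $\mathcal A$ with probability tending to 1.

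*Step 2: Large deviations.* By (A1), along any sequence $j=j(p)$, the variable $e_{0j}/L$ satisfies a large deviation principle with speed $\log p$ and rate $x^2$. By independence and the contraction principle, $(\tilde U_j,\tilde V_j)/L$ has rate $Q(a,b)$ at an index without a signal, and $Q(a,b\mp s)$ at an index with one. Rounding and truncation do not affect these rates. Our sets are open and satisfy $A=-A$, so the sign is immaterial. Define
$$I_0(A)=\inf_AQ(a,b),\qquad I_1(A)=\inf_AQ(a,b-s),\qquad I_2(A)=\inf_AQ(a-s,b).$$

An index without a signal contributes exactly the same amount to $m_X$ and $m_Y$, because $(U_j,V_j)$ is exchangeable. That amount is $p^{-I_0+o(1)}$. An index with a signal contributes $p^{-I_1+o(1)}$ to $m_X$ and $p^{-I_2+o(1)}$ to $m_Y$.

These estimates are uniform in $y\in[0,2]$, since the sets are monotone in $y$ and the infima are continuous in $y$. Continuity follows from the strictness of the defining inequalities and from dilating points about the origin.

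*Step 3: No set points strongly the wrong way.* Fix $0<\delta<s/2$ with $4\gamma\delta^2<2\beta-1$. The sets $A_1(y)$ with $y<\delta$, and $A_2(y)$ with $\max(t,y)<\delta$, contain a fixed neighbourhood of $(0,2\delta)$. For them, $m\ge p^{1-4\gamma\delta^2-o(1)}$ and $|m_X-m_Y|\le2p^{1-\beta}$, so $\overline{\mathrm{hc}}(A)\to0$.

For all the other sets, $I_2-I_1$ is bounded below by a positive constant. For $A_1(y)$ this is because $I_0=I_2=y^2$ and $I_1=(y-s)_+^2$. For $A=A_2(y)$, central symmetry gives
$$I_1=\inf_A\{Q+\gamma w-2\gamma s|b-\rho a|\},\qquad I_2=\inf_A\{Q+\gamma w-2\gamma s|a-\rho b|\}. \tag{5.10}$$
On this set $|b|\ge\delta/2$. Since $(b-\rho a)^2-(a-\rho b)^2=(1-\rho^2)(b^2-a^2)$, we have
$$|b-\rho a|-|a-\rho b|\ge(1-\rho)(|b|-|a|)\ge\tfrac12(1-\rho)(1-c^{-1})\delta ,$$
which proves the claim.

Let $m_1$ and $m_0$ be the contributions to $m_X$ from indices with and without a signal. For these sets and large $p$,
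$$\overline{\mathrm{hc}}(A)\ge\tfrac12m_1(1+2m_0+2m_1)^{-1/2}\ge0.$$
This lower bound exceeds a positive power of $p$ provided that
$$\beta+I_1<1\qquad\text{and}\qquad2\beta+2I_1-I_0<1, \tag{5.11}$$
with margins bounded away from zero.

*Step 4: The case $\beta<\beta_{\rm hc}(w)$.* Take $A=A_1(y)$, with grid values $y\to\min(2s,1)$. Direct substitution verifies (5.11). In particular $N_X(A)>N_Y(A)$ with probability tending to 1. Comparing these two counts is a two-score rule, so this also completes the proof of Theorem 3.1.

*Step 5: The case $\beta_{\rm hc}(w)\le\beta<\beta_\kappa(w)$.* Here $\beta\ge1-(1-s)^2\ge t^2-(t-s)_+^2$. Each list therefore has expected length at most
$$p^{1-t^2+o(1)}+p^{1-\beta-(t-s)_+^2+o(1)}\le p^{\kappa+o(1)}.$$
By Markov's inequality, $\mathcal A$ contains the sets $A_2(y)$ with probability tending to 1.

By (5.1), the inequality $\beta<\beta_\kappa(w)$ says that $\max_\alpha\inf_{b\ge t}F_\alpha(a,b)<1$. The function $F_\alpha(a,b)$ is continuous, convex in $(a,b)$, and affine in $\alpha\in[1,2]$. The minimax theorem (Sion, 1958) allows the maximum and infimum to be interchanged. So there is a point at which $F_1<1$ and $F_2<1$, and by continuity we may take $b>t$.

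Put $y_0=b-\rho a$. Replacing $a$ by $|a|$, with $y_0$ held fixed, leaves $F_1$ and $F_2$ unchanged and does not decrease $b$. We may therefore assume that $a\ge0$. From $F_2<1<2\beta$ we get
$$a^2<\gamma\{2s^2-(y_0-2s)^2\}\le\gamma y_0^2 .$$
Hence $y_0>(2-\sqrt2)s>\delta$ and $b=y_0+\rho a>ca$. Also, $F_1<1$ gives $y_0<s+1<2$.

Take grid values $y<y_0$ tending to $y_0$. Then $(a,b)\in A_2(y)$, so $\beta+I_1\le F_1(a,b)$. By (5.10), $I_0\ge I_1+2\gamma sy-\gamma w$, and so
$$2\beta+2I_1-I_0\le2\beta+Q(a,b-s)+\gamma w-2\gamma sy=F_2(a,b)+2\gamma s(y_0-y).$$
This verifies (5.11). ∎

### 5.5 Proof of Corollary 3.4

In (a), the condition $\beta<\beta_{\rm hc}(\gamma w)$ makes the expression under the square root positive for each $\alpha$. The minimum is therefore positive, and it is at most $s+\sqrt{1-\beta}<1$. By (3.1), $\beta<\beta_\kappa(w)$ when $t$ is below this minimum, and $\beta>\beta_\kappa(w)$ when $t$ is above it. If $\kappa<\kappa^*$, apply Theorem 3.2. If $\kappa>\kappa^*$, apply Theorem 3.3 with an exponent $\kappa'\in(\kappa^*,\min(\kappa,1))$ and with $\eta<\kappa-\kappa'$.

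In (b), put $w_0=\beta-\frac12>w$, and note that $\beta>\beta_{\rm hc}(w)$. If $\kappa$ is at most the first term in (3.2) then $t\ge\sqrt{1-\beta}+\sqrt{w_0}$, and taking $\alpha=1$ gives $\beta_\kappa(w)<\beta$. If $\kappa$ is at most the second term then $t\ge(2+\sqrt{2\gamma-2})\sqrt{w_0}$, and taking $\alpha=2$ gives
$$\beta_\kappa(w)\le\tfrac12+\gamma w-(\gamma-1)w_0<\beta.$$
Theorem 3.2 applies in both cases. ∎
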